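# One extra principal component suffices for every regression and every loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for a Gaussian predictor and a regression with uniformly random orientation, the first $k+1$ principal components predict the response at least as well as any $k$ linear features chosen without reference to it. The inequality is exact. It holds for every covariance matrix, every conditional distribution of the response and every loss function. The competing features may be chosen adaptively, and the predictor may contain non-Gaussian factors. In single-index models the first $k$ components are themselves optimal among fixed linear features, whereas with two or more indices the extra component cannot in general be dropped. Both inequalities extend to index models with functional predictors.

*Key words and phrases.* Comparison of experiments; Principal component analysis; Rotation invariance; Single-index model; Sufficient dimension reduction.

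## 1 Introduction

Let $X$ be a $p$-dimensional predictor with mean zero and covariance matrix $\Sigma=\sum_i\lambda_iv_iv_i^\top$, where $\lambda_1\ge\dots\ge\lambda_p>0$. Before a regression is fitted, $X$ is often replaced by its leading principal components
$$P_k=(v_1^\top X,\dots,v_k^\top X).$$
The standard objection is that the response $Y$ may depend only on the components that were discarded. See Jolliffe (1982) and Cook (2007).

Li (2007) proposed to judge this practice by letting the orientation of the regression relative to $\Sigma$ be random. In that framework, Artemiou and Li (2009, 2013) and Ni (2011) showed that the earlier of two components is likely to be the more correlated with $Y$, first for linear and then for single-index models. Artemiou and Li (2013) also raised the larger question of whether principal component analysis (PCA) is a sound first step before nonlinear regression or sufficient dimension reduction. They left open the cases of several indices and of functional predictors.

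A comparison of two correlations cannot settle this question. An analyst keeps several components, could have used other reductions, and goes on to use nonlinear rules under a variety of losses.

In this paper we compare reductions by their risks. Let $\mathcal R(T)$ be the smallest expected loss attainable from a reduction $T$ of $X$, averaged over the orientation of the regression. Our main result is that, for Gaussian $X$ and any $k$ linear features $T$,
$$\mathcal R(P_{k+1})\le \mathcal R(T).\tag{1}$$
No index structure, smoothness or eigenvalue gap is assumed, and the loss is arbitrary. In fact, any prediction made from $T$ can be replaced by one made from $P_{k+1}$ that has the same joint distribution with $Y$.

When $Y$ depends on $X$ through a single index, we prove the stronger inequality
$$\mathcal R(P_k)\le \mathcal R(W^\top X)\quad\text{for every }p\times k\text{ matrix }W,\tag{2}$$
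again for every link and loss. With two indices (2) is false. Thus the number of extra components that PCA needs in order to match every linear competitor is zero for one index, and exactly one for any larger number of indices.

Section 2 reviews earlier work and defines the criterion. Sections 3 and 4 prove (1) and (2), and Section 5 shows that they are sharp. Section 6 treats functional predictors and estimated components, and Section 7 concludes.

## 2 Previous results and the criterion

For a single-index model with a spherically distributed index vector, under a linearity condition on $X$, Artemiou and Li (2013) proved that the $i$th component has a larger squared correlation with $Y$ than the $j$th with probability $(2/\pi)\arctan(\lambda_i/\lambda_j)^{1/2}$. Later versions cover Hilbertian predictors (Jones and Artemiou, 2020), kernel principal components (Jones, Artemiou and Li, 2020) and mutual information (Artemiou, 2021). These results compare one component with another.

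Other optimality properties of PCA concern particular tasks. The leading components minimize all eigenvalues of the residual covariance matrix (Okamoto and Kanazawa, 1968), and adaptive measurement does not help on average in linear problems under Gaussian measures (Wasilkowski and Woźniakowski, 1984). For linear regression, Hall and Yang (2010) give a minimax property, and Kim et al. (2026) show that principal component regression dominates monotone spectral filters up to a constant factor. Uzan and Weinberger (2024) study minimax representations for specified classes of tasks.

To handle all tasks at once we use the comparison of experiments of Blackwell (1953). For linear normal experiments with known variance in a fixed orientation, this comparison reduces to the ordering of information matrices (Hansen and Torgersen, 1974), so non-nested sets of features are incomparable. It is the random orientation that makes (1) possible.

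**Assumption 1** *The matrix $U$ is uniformly distributed on the orthogonal group and independent of $(X,T)$. Given $(X,T,U)$, the response has distribution $\kappa(UX,\cdot)$, where $\kappa$ is an arbitrary Markov kernel.*

Independence from $U$ expresses that $T$ is unsupervised. For a measurable loss $L\ge0$, put
$$\mathcal R(T)=\inf_\delta E\,L\{Y,\delta(T,U)\},$$
where $\delta$ ranges over randomized rules and all spaces are standard Borel. The rule may depend on $U$ and $\kappa$ because the second stage of the analysis is supervised.

Let $\zeta_d$ be the vector of the first $d$ coordinates of $UX$. We speak of a *$d$-index model* if $\kappa(UX,\cdot)$ depends only on $\zeta_d$. Then $Y$ depends on $X$ through $\zeta_d=\beta^\top X$, where $\beta$ is a uniformly distributed orthonormal $d$-frame. Every regression is a $p$-index model. Write $\pi_T$ for the conditional distribution of $\zeta_d$ given $(T,U)$. The next lemma is a form of Blackwell's theorem.

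**Lemma 1** *For two reductions $T$ and $T'$, the following are equivalent:*

1. *there is a pair $(\pi,\pi')$ with $\pi\overset{\mathcal D}=\pi_T$, $\pi'\overset{\mathcal D}=\pi_{T'}$ and $E(\pi'\mid\pi)=\pi$;*
2. *$\mathcal R(T')\le\mathcal R(T)$ for every $d$-index model and every loss;*
3. *$\mathcal R(T')\le\mathcal R(T)$ whenever $Y=\zeta_d$, the action set is finite, and the loss is bounded and continuous.*

PROOF. Assume 1, let $\delta$ be a rule based on $T$, and put $\ell(z,a)=\int L(y,a)\kappa(z,dy)$. Define a rule based on $T'$ as follows. Compute $\pi'=\pi_{T'}$, draw $\pi$ from its conditional law given $\pi'$, and draw $a$ from the conditional law of $\delta$ given $\pi_T=\pi$. Since $a$ and $\pi'$ are independent given $\pi$, the expected loss is
$$E\int\ell(z,a)\,\pi'(dz)=E\int\ell(z,a)\,\pi(dz)=E\,L(Y,\delta).$$
This proves 2, which contains 3.

Assume 3. The probability measures on $[-\infty,\infty]^d$ form a compact, convex, metrizable set. Every continuous concave function $\phi$ on this set is a uniform limit of finite minima of functionals $\mu\mapsto\int\ell_a\,d\mu$ with $\ell_a$ continuous. Hence $E\phi(\pi_{T'})\le E\phi(\pi_T)$ for all such $\phi$. By the dilation theorem for compact convex metrizable sets (Strassen, 1965), these inequalities are equivalent to 1. □

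We write $T'\succeq_dT$ when these conditions hold. The rule constructed in the proof does not involve $L$, so it reproduces the joint distribution of $(Y,\delta)$.

The same argument allows $\kappa$ to depend on an independent random parameter known to the rule. This covers any $p\times d$ index matrix $\beta$, independent of $(X,T)$, such that $A\beta\overset{\mathcal D}=\beta$ for all orthogonal $A$. Indeed, $\beta\overset{\mathcal D}=U^\top\beta_0$ for an independent copy $\beta_0$. Given $\beta_0$, we have a $d$-index model after absorbing a fixed rotation into $U$.

## 3 Predictive power of PCA for an arbitrary conditional distribution

We say that $T=(w_1^\top X,\dots,w_k^\top X)$ consists of *$k$ adaptive linear features* if each $w_j$ is a measurable function of the preceding features. The $w_j$ may also depend on an independent random seed, which is then included in $T$. Examples are any $k$ coordinates, any $k$ principal components, random projections, and the linear forms evaluated by an oblique decision tree of depth $k$.

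Inequality (1) is trivial for $k=p-1$, so let $k\le p-2$. We need less than normality.

**Assumption 2** *$X=F+G$ with $F$ and $G$ independent, where $F$ takes values in $\mathrm{span}(v_1,\dots,v_{k+1})$, and $G\sim N(0,\Sigma_0)$ with $\Sigma_0=\sum_i\min(\lambda_i,\lambda_{k+2})v_iv_i^\top$.*

Every $N(0,\Sigma)$ predictor satisfies this, with $F\sim N(0,\Sigma-\Sigma_0)$. So does every factor model with isotropic Gaussian noise and at most $k+1$ centered factors, whatever their joint distribution.

Given $P_{k+1}$, the predictor is normal, and its mean is orthogonal to the range of its covariance matrix. The next lemma decomposes a general normal distribution into distributions of this kind, at the cost of one dimension.

**Lemma 2** *Let $0\le q<p$ and $\tau_1\ge\dots\ge\tau_q>0$. Let $b\in\mathbb R^p$, and let $R$ be positive semidefinite with eigenvalues $\rho_1\ge\dots\ge\rho_p$ satisfying*
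$$\rho_{i+1}\ge\tau_i,\qquad i=1,\dots,q.\tag{3}$$
*Then there are a random vector $m$ and random orthonormal vectors $u_1,\dots,u_q$, each orthogonal to $m$, such that*
$$m+\sum_{i=1}^q\tau_i^{1/2}Z_iu_i\sim N(b,R),$$
*where $Z_1,\dots,Z_q$ are independent standard normal variables, independent of $(m,u_1,\dots,u_q)$. The construction is measurable in $(b,R)$.*

PROOF. We use induction on $q$, in all dimensions simultaneously. For $q=0$, take $m\sim N(b,R)$.

For $q\ge1$, let $e_1,\dots,e_p$ be orthonormal eigenvectors of $R$ corresponding to $\rho_1,\dots,\rho_p$, and put
$$R_0=\tau_1(e_1e_1^\top+e_2e_2^\top)+\sum_{i=2}^q\tau_ie_{i+1}e_{i+1}^\top .$$
By (3), $R-R_0$ is positive semidefinite. Draw $b'\sim N(b,R-R_0)$.

The plane spanned by $e_1,e_2$ contains a unit vector $u_1$ orthogonal to $b'$. Complete it to an orthonormal basis $u_1,e$ of that plane. Since $R_0$ is a multiple of the identity on the plane,
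$$R_0=\tau_1u_1u_1^\top+R_1,\qquad R_1=\tau_1ee^\top+\sum_{i=2}^q\tau_ie_{i+1}e_{i+1}^\top .$$
The distribution $N(b',R_1)$ is carried by $u_1^\perp$. The nonzero eigenvalues of $R_1$ are $\tau_1,\dots,\tau_q$, so $R_1$ satisfies (3) for the shorter list $\tau_2,\dots,\tau_q$.

Conditionally on $b'$, apply the induction hypothesis in $u_1^\perp$. It gives $m,u_2,\dots,u_q\in u_1^\perp$ such that $m+\sum_{i\ge2}\tau_i^{1/2}Z_iu_i$ has distribution $N(b',R_1)$. Adding $\tau_1^{1/2}Z_1u_1$ gives $N(b',R_0)$, and averaging over $b'$ gives $N(b,R)$. All the choices of bases can be made Borel measurable. □

The lemma says nothing about the distribution of $\|m\|$. In the proof below, that distribution turns out to be forced.

**Theorem 1** *Suppose Assumptions 1 and 2 hold, and let $T$ consist of $k$ adaptive linear features. Then $P_{k+1}\succeq_pT$. That is, (1) holds for every conditional distribution of the response and every loss.*

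PROOF. Put $q=p-k-1$ and $\tau_i=\lambda_{k+1+i}$.

Given $F$ and the seed, $X$ is normal with covariance matrix $\Sigma_0$. Given also the first $j-1$ features, $w_j$ is constant. Conditioning further on $w_j^\top X$ therefore preserves normality and subtracts a matrix of rank at most one from the covariance. Hence
$$X\mid(F,T)\sim N(b,R),\qquad \mathrm{rank}(\Sigma_0-R)\le k,$$
where $b$ and $R$ are functions of $(F,T)$. By Weyl's inequality, the $(i+1)$th eigenvalue of $R$ is at least the $(k+1+i)$th eigenvalue of $\Sigma_0$, which is $\tau_i$. Thus (3) holds.

Apply Lemma 2 conditionally on $(F,T)$, independently of $U$, and put $D=\sum_i\tau_iu_iu_i^\top$. The random measure $N(m,D)$ has conditional expectation $N(b,R)$ given $(F,T)$. Consequently
$$\pi'=N(Um,UDU^\top)\quad\text{satisfies}\quad E(\pi'\mid T,U)=\pi_T.$$
By Lemma 1, it remains to show that $\pi'\overset{\mathcal D}=\pi_{P_{k+1}}$.

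Let $m_*$ be the projection of $X$ on $\mathrm{span}(v_1,\dots,v_{k+1})$, and let $D_*=\sum_i\tau_iv_{k+1+i}v_{k+1+i}^\top$. By Assumption 2, $X-m_*$ is $N(0,D_*)$ and independent of $m_*$. So
$$\pi_{P_{k+1}}=N(Um_*,UD_*U^\top).$$
Unconditionally, $m+\sum_i\tau_i^{1/2}Z_iu_i$ has the distribution of $X$. Taking squared norms and using orthogonality, we obtain
$$\|m\|^2+\sum_{i=1}^q\tau_iZ_i^2\ \overset{\mathcal D}=\ \|X\|^2\ \overset{\mathcal D}=\ \|m_*\|^2+\sum_{i=1}^q\tau_iZ_i^2,$$
where at each end the two summands are independent. Take Laplace transforms and cancel the positive factor $\prod_i(1+2s\tau_i)^{-1/2}$. This gives
$$\|m\|\overset{\mathcal D}=\|m_*\|.\tag{4}$$

Now $(m/\|m\|,u_1,\dots,u_q)$ is an orthonormal frame. If $m=0$, use any unit vector orthogonal to the $u_i$ as its first member. The image of this frame under $U$ is uniformly distributed and independent of $\|m\|$. The same is true of $(m_*/\|m_*\|,v_{k+2},\dots,v_p)$ and $\|m_*\|$. By (4),
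$$(Um,UDU^\top)\overset{\mathcal D}=(Um_*,UD_*U^\top),$$
which completes the proof. □

The proof used the form of $T$ only to obtain conditional normality and (3). It therefore also applies to any number of noisy measurements, and it determines their worth to within one component. Put $\lambda_i=0$ for $i>p$.

**Corollary 1** *Let $(X,T)$ be jointly Gaussian, and let $\rho_1\ge\dots\ge\rho_p$ be the eigenvalues of $\mathrm{var}(X\mid T)$. Let $k_0$ be the least $k\ge0$ such that $\lambda_{k+i}\le\rho_i$ for all $i$. Then the least $j$ with $P_j\succeq_pT$ is $k_0$ or $k_0+1$.*

PROOF. The upper bound is trivial if $k_0\ge p-1$. Otherwise it follows from the preceding proof with $k=k_0$, conditioning on $T$ alone.

Conversely, suppose $P_j\succeq_pT$. By Lemma 1, almost every realization $N(b,R)$ of $\pi_T$ is a mixture of distributions $N(m,D)$, where $D$ has eigenvalues $\lambda_{j+i}$, $i=1,\dots,p$. Comparing moment generating functions,
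$$E\exp(c\,t^\top m+c^2t^\top Dt/2)=\exp(c\,t^\top b+c^2t^\top Rt/2).$$
Letting $c\to\infty$ gives $t^\top Dt\le t^\top Rt$ almost surely, for all rational $t$ and hence for all $t$. Therefore $\lambda_{j+i}\le\rho_i$ for all $i$, and $j\ge k_0$. □

## 4 Predictive power of PCA for the single-index model

We now remove the extra component when $d=1$. The method is to move the features along the continuous-time power iteration $W_t=e^{t\Sigma}W$, familiar from Oja (1982), and to show that no single-index risk increases along the way.

In this section $\beta$ is uniform on the unit sphere and $Z$ is an independent standard normal variable. The sign of the derivative comes from the following lemma.

**Lemma 3** *Let $K$ and $R$ be positive semidefinite. Let $\Gamma(m,s)\ge0$ be bounded and continuous, and put $g(c,s)=E\,\Gamma(c^{1/2}Z,s)$. Then*
$$E\{\beta^\top RK\beta\;g(\beta^\top K\beta,\beta^\top R\beta)\}\ge0.$$

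PROOF. For each $s$, let $h_s$ be the convex function with $h_s''=\Gamma(\cdot,s)$ and $h_s(0)=h_s'(0)=0$. Put $H_s(b)=E\,h_s(b^\top\xi)$, where $\xi\sim N(0,K)$. Then $H_s$ is convex, and Gaussian integration by parts gives
$$\nabla H_s(b)=g(b^\top Kb,s)\,Kb.$$
Use coordinates in which $R=\mathrm{diag}(\rho_1,\dots,\rho_p)$, and write $Q=\beta^\top R\beta$. The expectation in the lemma equals $\sum_l\rho_lE\{\beta_l\,\partial_lH_Q(\beta)\}$, where the derivative is taken with the subscript held fixed.

Let $\beta^{(l)}$ be $\beta$ with the sign of its $l$th coordinate reversed. This reflection preserves $Q$ and the distribution of $\beta$. Hence
$$2E\{\beta_l\,\partial_lH_Q(\beta)\}=E\big[\beta_l\{\partial_lH_Q(\beta)-\partial_lH_Q(\beta^{(l)})\}\big].$$
The integrand is nonnegative, because $\partial_lH_s$ is nondecreasing in the $l$th coordinate. □

For $I\subset\{1,\dots,p\}$, write $P_I=(v_i^\top X)_{i\in I}$.

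**Theorem 2** *Suppose Assumption 1 holds and $X\sim N(0,\Sigma)$. Then:*

1. *$P_k\succeq_1W^\top X$ for every $p\times k$ matrix $W$, so that (2) holds for every single-index model and every loss;*
2. *if $I=\{i_1<\dots<i_k\}$ and $J=\{j_1<\dots<j_k\}$ satisfy $i_l\le j_l$ for all $l$, then $P_I\succeq_1P_J$.*

PROOF. We may assume that $W$ has rank $k$. By Lemma 1, it suffices to take $Y=\beta^\top X$ and finitely many bounded continuous losses $\ell_a$. The Bayes risk of the distribution $N(m,s)$ is the bounded continuous function
$$f(m,s)=\min_aE\,\ell_a(m+s^{1/2}Z).$$
A minimum of averages is at least the average of the minima, so
$$f(m,s+h)\ge E f(m+h^{1/2}Z,s),\qquad h\ge0.\tag{5}$$

Put $K=\Sigma W(W^\top\Sigma W)^{-1}W^\top\Sigma$ and $R=\Sigma-K$. Given $\beta$ and $W^\top X$, the index is normal with variance $\beta^\top R\beta$. Given $\beta$ alone, its conditional mean is $N(0,\beta^\top K\beta)$. The risk is therefore
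$$\Psi(W)=E f\{(\beta^\top K\beta)^{1/2}Z,\ \beta^\top R\beta\}.$$

We claim that $\Psi(W_t)$ is nonincreasing in $t$. Replace $f$ by $Ef(m+\epsilon A,s+\epsilon B)$, where $(A,B)$ has a smooth density supported in $[-1,1]\times[1,2]$. This preserves (5), and the new function converges boundedly to $f$ as $\epsilon\downarrow0$. So in proving the claim we may assume that $f$ is smooth with bounded derivatives. Letting $h\downarrow0$ in (5) gives
$$\Gamma:=\partial_sf-\tfrac12\partial_m^2f\ge0.$$
By the heat equation, $(\partial_s-\partial_c)Ef(c^{1/2}Z,s)=g(c,s)$, with $g$ as in Lemma 3. Differentiating $K$ along $\dot W=\Sigma W$ gives
$$\dot K=\Sigma K+K\Sigma-2K^2=RK+KR,\qquad\dot R=-\dot K.$$
Hence, by Lemma 3,
$$\frac{d}{dt}\Psi(W_t)=-2E\{\beta^\top RK\beta\;g(\beta^\top K\beta,\beta^\top R\beta)\}\le0,$$
which proves the claim.

The risk is a continuous function of $\Sigma$ and the column space of $W$. By perturbation, we may thus assume that the eigenvalues are distinct and that $(v_1,\dots,v_k)^\top W$ is invertible. The column space of $W_t$ then converges to $\mathrm{span}(v_1,\dots,v_k)$ as $t\to\infty$. This proves part 1.

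For part 2, again assume distinct eigenvalues, and let $j\in J$, $i\notin J$ and $i<j$. Start from the columns $v_l$, $l\in J\setminus\{j\}$, together with $v_j+\epsilon v_i$. As $t\to\infty$, the direction of the last column converges to $v_i$. Letting $\epsilon\downarrow0$ shows that replacing $j$ by $i$ does not increase the risk. Now replace $j_1$ by $i_1$, then $j_2$ by $i_2$, and so on. □

For $k=1$, part 2 compares the same pairs of components as Artemiou and Li (2013). It remains informative for links such as $Y=(\beta^\top X)^2+\varepsilon$, where every component is uncorrelated with $Y$.

## 5 Sharpness of the inequalities

The next theorem shows that the extra component in Theorem 1 and the single index in Theorem 2 are both needed. It also shows that Assumption 2 cannot be replaced by elliptical symmetry, the usual sufficient condition for the linearity assumption of the earlier work.

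**Theorem 3** *Let $1\le k<p$.*

1. *If $X\sim N(0,\Sigma)$ and $\Sigma$ is not a multiple of the identity, then no $p\times k$ matrix $W_0$ satisfies $W_0^\top X\succeq_pW^\top X$ for all $p\times k$ matrices $W$.*
2. *There is a Gaussian predictor with distinct eigenvalues, a two-index model and a bounded continuous loss for which $\mathcal R(P_k)>\mathcal R(P_{\{2,\dots,k+1\}})$.*
3. *For $p\ge3$, there is an elliptical predictor with distinct eigenvalues such that $\mathcal R(P_{p-2})>\mathcal R(v_p^\top X)$ for $Y=\|X\|^2$ and squared error loss.*

PROOF. 1. Take $Y=UX$. Under squared error loss, the risk of $W^\top X$ is $\mathrm{tr}\,\Sigma-\mathrm{tr}(\Pi\Sigma)$, where $\Pi$ projects onto the column space of $\Sigma^{1/2}W$. By the equality case of Ky Fan's maximum principle, $W_0$ would have to span a leading eigenspace. It is therefore enough to rule out $P_k$.

Let an action be an affine subspace of codimension $k$ within distance 1 of the origin. The loss is 0 if $Y$ lies on it and 1 otherwise. Given $U$ and $P_I$ with $|I|=k$, the response has a density on one affine subspace of codimension $k$, and every other such subspace has probability zero. Its squared distance from the origin is $\|P_I\|^2$. Hence
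$$\mathcal R(P_I)=P\Big(\sum_{i\in I}\lambda_iZ_i^2>1\Big).$$
This is strictly larger for the first $k$ components than for the last $k$.

2. First let $\lambda_1>\dots>\lambda_{k+1}>0$, with any remaining eigenvalues equal to zero. Take $Y=\zeta_2=\beta^\top X$. Let the actions be lines in the plane within distance 1 of the origin, with the same zero-one loss.

For $j\le k+1$, put $I_j=\{1,\dots,k+1\}\setminus\{j\}$. Given $U$ and $P_{I_j}$, the response has a density on a line with direction $\beta^\top v_j$. Let $\nu$ be a unit normal to this line, with a random sign, and put $\theta=\beta\nu$. The distance from the line to the origin is $|\theta^\top X|$. The unit vector $\theta$ is orthogonal to $v_j$, and its law is invariant under orthogonal maps fixing $v_j$. So it is uniform on the unit sphere of $v_j^\perp$, and
$$\mathcal R(P_{I_j})=P\Big(Z^2\sum_{i\in I_j}\lambda_i(v_i^\top\theta)^2>1\Big).$$
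This is strictly larger for $j=k+1$ than for $j=1$.

Lemma 1 does not require $\Sigma$ to be nonsingular. It shows that the strict inequality also holds for some bounded continuous loss with finitely many actions. For that loss both risks are continuous in the eigenvalues, so the zero eigenvalues may be replaced by small, distinct, positive ones.

3. Let $X=\sum_i(p\lambda_i)^{1/2}\theta_iv_i$, with $\theta$ uniform on the unit sphere. If $\lambda_1=\dots=\lambda_{p-1}=2$ and $\lambda_p=1$, then $Y=p(2-\theta_p^2)$. The last component determines $Y$, and the first $p-2$ do not. Both risks are continuous in the eigenvalues, which may therefore be made distinct. □

In the second problem of part 1, the two risks tend to 1 and 0 as $\lambda_1\to\infty$ and $\lambda_2\to0$. Thus, without the extra component, PCA can lose by almost the whole range of the loss.

## 6 Functional predictors and estimated components

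Let $X=\sum_{i\ge1}\lambda_i^{1/2}Z_iv_i$ be a Gaussian element of a separable Hilbert space, with nonincreasing, summable eigenvalues. There is no uniform distribution on the orthogonal group in this setting, so we take the index functions to be independent white noises. That is, $Y$ has distribution $\kappa(\zeta,\cdot)$, where
$$\zeta=\sum_{i\ge1}\lambda_i^{1/2}Z_i\gamma_i,$$
and the $\gamma_i$ are independent $N(0,I_d)$ vectors, independent of $X$ and known to the rule.

**Theorem 4** *In this model, let $T=(\langle w_1,X\rangle,\dots,\langle w_k,X\rangle)$ with fixed $w_1,\dots,w_k$. Then $\mathcal R(P_{k+1})\le\mathcal R(T)$ for every $d$, every $\kappa$ and every loss. If $d=1$, then $\mathcal R(P_k)\le\mathcal R(T)$.*

PROOF. The proof of Lemma 1 applies unchanged to the conditional distributions of $\zeta$. So take $Y=\zeta$, finitely many actions and a bounded continuous loss. Put $j=k+1$, or $j=k$ if $d=1$.

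For $p>\max(d,k+1)$, let $S_p=(Z_i)_{i>p}$, and condition on $S_p$ and $(\gamma_i)_{i>p}$. Up to known shifts, $T$ consists of $k$ linear features of the first $p$ coordinates of $X$, and $\zeta$ consists of $d$ indices of those coordinates. The index matrix $(\gamma_1,\dots,\gamma_p)^\top$ is rotation invariant. Theorem 1, or Theorem 2 if $d=1$, therefore gives
$$\mathcal R(P_j,S_p)\le\mathcal R(T,S_p)\le\mathcal R(T).$$
Given $P_j$, $S_p$ and all the $\gamma_i$, the vector $\zeta$ is normal with mean and covariance
$$\sum_{i\le j\text{ or }i>p}\lambda_i^{1/2}Z_i\gamma_i,\qquad\sum_{j<i\le p}\lambda_i\gamma_i\gamma_i^\top .$$
As $p\to\infty$, these converge almost surely to the mean and covariance given only $P_j$ and the $\gamma_i$. By bounded convergence, $\mathcal R(P_j,S_p)\to\mathcal R(P_j)$. □

We return to $\mathbb R^p$. Because Theorems 1 and 2 hold for every covariance matrix, they can be applied to an estimated one, with no condition on eigenvalue gaps.

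**Corollary 2** *Let $X\sim N(0,\Sigma)$ and $0\le L\le1$. Let $\hat P_j$ be formed from the first $j$ eigenvectors of $\hat\Sigma=n^{-1}\sum_{i=1}^nX_iX_i^\top$, computed from an independent $N(0,\Sigma)$ sample with $n\ge p$. For any $k<p$ adaptive linear features $T$,*
$$E\,\mathcal R(\hat P_{k+1})\le\mathcal R(T)+3\{p(p+1)/n\}^{1/2}.$$
*For single-index models and fixed features, the same bound holds for $\hat P_k$.*

PROOF. Let $\Delta$ be the total variation distance between $N(0,\Sigma)$ and $N(0,\hat\Sigma)$. Given the sample, changing the law of $X$ from one to the other changes each risk by at most $\Delta$. Theorem 1 applied to $\hat\Sigma$ thus gives $\mathcal R(\hat P_{k+1})\le\mathcal R(T)+2\Delta$, and Theorem 2 gives the single-index version. By Devroye, Mehrabian and Reddad (2018),
$$\Delta\le\tfrac32\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|_F .$$
The square of this norm has expectation $p(p+1)/n$. □

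## 7 Discussion

For Gaussian predictors and for factor models with isotropic Gaussian noise, these results give an exact justification of PCA as a prescreening step. If nothing is known about the orientation of the regression, then knowing its form, knowing the loss, and choosing linear features adaptively are together worth at most one principal component.

The conclusion has limits. The risks are averaged over orientations, so a supervised reduction can still do much better in a particular regression. They measure the information that a reduction retains, and do not include the error of estimating the second-stage rule. Finally, Corollary 2 is informative only when $n$ is large compared with $p^2$. We have not determined whether, at every sample size, $k+1$ sample components dominate all sets of $k$ features computed equivariantly from the same sample, for every response and loss.
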